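# Linear Complexity of Nested Inexact CG Iterations for Elliptic Control Problems: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the wavelet scheme of Burstedde and Kunoth for linear–quadratic elliptic control problems, which combines nested iteration with outer and inner conjugate gradient (CG) loops. We give a short, self-contained proof that it reaches discretization error accuracy with work proportional to the number of unknowns. The setting is the original one: exact arithmetic, well-conditioned wavelet matrices, smooth solutions, and inner tolerances that are small multiples of the outer one. Inner as well as outer loops take their initial guesses from the preceding level. With the zero initial guesses printed in the original inner routines, the work bound is shown to fail except for degenerate data.

The proof rests on one orthogonality relation of CG which remains exact when the matrix–vector products are perturbed. It needs no conjugacy, polynomial approximation or perturbation theory for Krylov methods.

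**Keywords:** Elliptic control problem, wavelets, inexact conjugate gradient method, nested iteration, optimal complexity.

**MSC classification:** 65K10, 65F10, 65N55.

## 1 Introduction

Nested iteration is a classical way of solving discretized elliptic problems in linear complexity [Ha]. The solution on one level misses the accuracy required on the next only by a bounded factor. A uniformly convergent solver removes this factor in a bounded number of steps, and the costs of the levels form a geometric series. This reasoning is applied to wavelet least squares methods in [DKS] and to finite element control problems in [LLSY].

For control problems, each product with the reduced system matrix involves a state and an adjoint equation. Burstedde and Kunoth [BK] solve these by inner CG loops inside an outer CG loop for the control. Their main result [BK, Proposition 4.5] says that this scheme, called `NIICG`, reaches discretization error accuracy on level $J$ in $\mathcal O(N_J)$ operations, where $N_J$ is the number of unknowns. Its hypotheses are that residuals are computed to discretization error accuracy on each level and that the corresponding solutions serve as initial guesses on the next.

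Their argument combines the geometric convergence of CG, separate error analyses of two inner routines, a bound from [ES] on the gap between computed and true residuals, and the geometric series. It leaves two points open. First, the classical convergence rate concerns exact products, and a bound on the gap does not show that the computed residual decreases. The same distinction appears in [GSTT], where smallness of the computed residual is a hypothesis. Convergence of perturbed recurrences can be studied through Greenbaum's backward analysis [G], recently simplified by Chen [C], but this involves constructing a nearby problem of larger dimension. Second, the inner loops must also stop after a bounded number of steps, although their tolerances tend to zero.

The purpose of this paper is to obtain the whole result from one elementary statement, Proposition 3.1. It bounds the outer iteration count, the inner iteration counts and the residual gap. Its proof uses the Pythagorean theorem and the Cauchy–Schwarz inequality, and no result on CG is quoted. The simplification is possible because nested iteration does not need a geometric rate: any rate independent of the dimension will do. The price is a crude constant in $\mathcal O(N_J)$.

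The ingredients have a history. The formula for the length of the search directions goes back to Hestenes and Stiefel [HS]. Combining it with the divergence of the harmonic series is the classical argument for the Fletcher–Reeves method [Z, A]. Measuring the recursively updated residual in the inverse energy norm is familiar from rounding error analyses of descent methods [Bo, S], and local orthogonality is exploited for CG in finite precision in [ST, BCM]. Here these ideas are applied to inexact products, in a form that also controls the passage from level to level.

We work in the setting of [BK], with smooth solutions, and give an explicit value for the safety factor left unspecified there. We read the hypothesis on initial guesses as including the state and the costate. The routines printed in [BK] instead start all inner loops from zero. Remark 4.2 shows that the $\mathcal O(N_J)$ bound is then false in general.

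Section 2 describes the discrete problems, Section 3 treats CG with inexact products, and Section 4 contains the algorithm and the main result, Theorem 4.1. We write $\|\cdot\|$ for the $\ell_2$ norm and the induced matrix norm. Constants implied by $\lesssim$, $\sim$ and $\mathcal O$ do not depend on the level or on the iteration index.

## 2 Elliptic Control Problems in Wavelet Coordinates

### 2.1 The Discrete Problems

The problem is to minimize $\frac12\|y-y_*\|_Z^2+\frac\omega2\|u\|_U^2$, with fixed $\omega>0$, subject to $a(y,v)=\langle f+u,v\rangle$ for all $v\in Y$. The form $a$ is symmetric, continuous and $Y$-elliptic, and the embeddings $Y\hookrightarrow Z$, $U\hookrightarrow Y'$ are continuous.

We identify functions with their wavelet coefficients. Truncation at level $j\ge j_0$ leaves $N_j\sim2^{nj}$ coefficients in space dimension $n$, and gives the problem

$$
\text{minimize}\quad \tfrac12(y-y_*)^TW(y-y_*)+\tfrac\omega2\,u^TRu\qquad\text{subject to}\quad Ay=f+D^{-1}u. \tag{2.1}
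$$

In the notation of [BK], $W=\mathbf D_Z^{-1}\mathbf R_Z\mathbf D_Z^{-1}$, $R=\mathbf R_U$ and $D=\mathbf D_U$. We omit the level on matrices and data. Vectors from different levels are compared after padding with zeros. Only the following properties of the discretization are used.

**(A1)** $A$ and $R$ are symmetric positive definite with eigenvalues $\sim1$, $W$ is symmetric positive semidefinite, $D$ is diagonal, and $\|W\|,\|D^{-1}\|\lesssim1$.

**(A2)** The data are available on each level. The matrices $A$, $W$, $D^{-1}$, and at least one of $R$, $R^{-1}$, can be applied in $\mathcal O(N_j)$ operations.

Property (A1) expresses the Riesz basis property of the wavelets and the two embeddings. For instance, $v^TAv=a(v,v)\sim\|v\|_Y^2\sim\|v\|^2$. Property (A2) is provided by the fast wavelet transform.

### 2.2 Optimality Conditions

For a control $v$ on level $j$, define the triple $x^j(v)=(y,p,w)$ by

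$$
Ay=f+D^{-1}v,\qquad Ap=-W(y-y_*),\qquad w=Rv. \tag{2.2}
$$

By (A1),

$$
\|x^j(v)-x^j(v')\|\lesssim\|v-v'\|. \tag{2.3}
$$

After elimination of $y$, the functional in (2.1) has the gradient

$$
F(v):=\omega w-D^{-1}p=Qv-g,\qquad Q:=\omega R+D^{-1}A^{-1}WA^{-1}D^{-1},\quad g:=-F(0). \tag{2.4}
$$

The second summand of $Q$ is positive semidefinite and uniformly bounded. Hence the eigenvalues of $Q$ lie in an interval $[c_Q,C_Q]\subset(0,\infty)$ independent of $j$. The optimal control on level $j$ is $u^j=Q^{-1}g$.

Let $u$ and $x(\cdot)$ denote the corresponding objects of the untruncated problem. Put $\varepsilon_j:=\nu2^{-sj}$ with fixed $\nu,s>0$. In [BK], $s=d-1$ for splines of order $d$, and solutions are taken to be smooth enough for the discretization errors to be of order $\varepsilon_j$. We state this separately for the optimality system and for the two equations that determine $g$:

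$$
\|u^j-u\|+\|x^j(u^j)-x(u)\|\lesssim\varepsilon_j, \tag{S}
$$

$$
\|x^j(0)-x(0)\|\lesssim\varepsilon_j. \tag{S0}
$$

The component $w$ adds no condition, since it equals $\omega^{-1}D^{-1}p$ in (S) and vanishes in (S0). A slight variant of the algorithm will need only (S).

## 3 The CG Method with Inexact Products

We use the standard recurrence, in which $m_k$ is an approximation of $Md_k$.

`CG` $[\varepsilon,q_0,M,z]\to q_K$

(I) Compute $r_0$ as $Mq_0-z$, possibly approximately. Put $d_0:=-r_0$ and $k:=0$.

(II) While $\|r_k\|>\varepsilon$, compute $m_k$, set

$$
\alpha_k:=\frac{\|r_k\|^2}{d_k^Tm_k},\qquad q_{k+1}:=q_k+\alpha_kd_k,\qquad r_{k+1}:=r_k+\alpha_km_k,\qquad d_{k+1}:=-r_{k+1}+\frac{\|r_{k+1}\|^2}{\|r_k\|^2}\,d_k,
$$

and increase $k$ by one.

(III) Put $K:=k$.

**Proposition 3.1** *Let $M$ be symmetric with eigenvalues in $[c,C]\subset(0,\infty)$, let $\kappa:=C/c$ and $\varepsilon>0$, and let $r_0$ be arbitrary. Suppose that for some $0\le\delta\le\frac16$ the errors $e_k:=m_k-Md_k$ satisfy $\|e_k\|\le\delta c\|r_k\|$ in every step. Then* `CG` *is well defined and terminates, with*

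$$
K\le\big(\kappa\|r_0\|^2/\varepsilon^2\big)^{3\kappa},\qquad \|d_k\|\le\kappa\sqrt K\,\|r_0\|\quad(k<K), \tag{3.1}
$$

$$
\|r_0+M(q_K-q_0)\|\le\varepsilon+4\delta\|r_0\|. \tag{3.2}
$$

**Proof:** Put $E_k:=r_k^TM^{-1}r_k$ and $h_k:=d_k^TMd_k$, so that $cE_k\le\|r_k\|^2\le CE_k$. Below, $k$ ranges over the steps that are carried out.

*Orthogonality.* Despite the errors,

$$
d_k^Tr_k=-\|r_k\|^2,\qquad d_k^Tr_{k+1}=0. \tag{3.3}
$$

The first identity holds for $k=0$. Whenever it holds, it gives $\|d_k\|\ge\|r_k\|>0$, and therefore $|d_k^Te_k|\le\delta h_k$ and $e_k^TM^{-1}e_k\le\delta^2h_k$. Thus $d_k^Tm_k>0$ and

$$
\alpha_kh_k\ge\|r_k\|^2/(1+\delta). \tag{3.4}
$$

The second identity is now the definition of $\alpha_k$, and it implies the first one for $k+1$.

*Descent.* We have $r_{k+1}-\alpha_kMd_k=r_k+\alpha_ke_k$. By (3.3), the two terms on the left are orthogonal in the inner product given by $M^{-1}$. Taking squared norms in this inner product yields

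$$
E_{k+1}+\alpha_k^2h_k\le E_k+2\delta\alpha_k\|r_k\|^2+\delta^2\alpha_k^2h_k .
$$

Since $(1-\delta^2)\alpha_kh_k\ge(1-\delta)\|r_k\|^2$ by (3.4), we obtain

$$
E_k-E_{k+1}\ge(1-3\delta)\,\alpha_k\|r_k\|^2\ge\tfrac12\alpha_k\|r_k\|^2. \tag{3.5}
$$

*Termination.* By (3.3), $\|d_{k+1}\|^2=\|r_{k+1}\|^2+\|r_{k+1}\|^4\|d_k\|^2/\|r_k\|^4$. Induction and the monotonicity of $E_k$ give

$$
\frac{\|d_k\|^2}{\|r_k\|^4}=\sum_{i=0}^k\frac1{\|r_i\|^2}\le\frac{k+1}{cE_k}. \tag{3.6}
$$

Combining (3.4)–(3.6), we find

$$
E_k-E_{k+1}\ge\frac{\|r_k\|^4}{3C\|d_k\|^2}\ge\frac{E_k}{3\kappa(k+1)}.
$$

As $1-t\le e^{-t}$ and $\sum_{i=1}^k1/i\ge\log(k+1)$, this implies $E_k\le(k+1)^{-1/(3\kappa)}E_0$. Hence

$$
\varepsilon^2<\|r_k\|^2\le\kappa\,(k+1)^{-1/(3\kappa)}\|r_0\|^2,
$$

which is the bound on $K$. Moreover, (3.6) gives $\|d_k\|^2\le(k+1)C^2E_k/c\le K\kappa^2\|r_0\|^2$.

*Residual gap.* The recurrences give $r_0+M(q_K-q_0)=r_K-\sum_{k<K}\alpha_ke_k$. By (3.5),

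$$
\alpha_k\|e_k\|\le2\delta c\,\frac{E_k-E_{k+1}}{\|r_k\|}\le2\delta\sqrt c\;\frac{E_k-E_{k+1}}{\sqrt{E_k}}\le4\delta\sqrt c\,\big(\sqrt{E_k}-\sqrt{E_{k+1}}\big).
$$

The sum telescopes to at most $4\delta\sqrt{cE_0}\le4\delta\|r_0\|$, which proves (3.2). □

## 4 Nested Iteration with Inner and Outer CG Loops

### 4.1 Evaluation of the Residual

One routine serves for all inner computations. It solves (2.2) approximately, starting from a triple $(y_0,p_0,w_0)$ to be specified below. Its CG loops use exact products.

`RES` $[\eta,v]$

(I) `CG` $[\tau_1\eta,\,y_0,\,A,\,f+D^{-1}v]\to\tilde y$.

(II) `CG` $[\tau_2\eta,\,p_0,\,A,\,-W(\tilde y-y_*)]\to\tilde p$.

(III) Put $\tilde w:=Rv$ or, if only $R^{-1}$ is available, call `CG` $[\tau_3\eta,\,w_0,\,R^{-1},\,v]\to\tilde w$.

(IV) Return $\omega\tilde w-D^{-1}\tilde p$.

By (A1) we can fix $\tau_1,\tau_2,\tau_3>0$, independent of $j$, such that

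$$
\|D^{-1}\|\,\|A^{-1}\|\,\big(\tau_2+\|W\|\,\|A^{-1}\|\,\tau_1\big)+\omega\|R\|\,\tau_3\le1 .
$$

The last term is dropped if $R$ is applied directly. The tolerances in [BK] are of this kind.

By Proposition 3.1 with $\delta=0$, the three steps end with true residuals $\rho_i$ satisfying $\|\rho_i\|\le\tau_i\eta$. Here $\rho_3=0$ if $R$ is applied directly. The computed triple $\tilde x=(\tilde y,\tilde p,\tilde w)$ has the error

$$
\tilde x-x^j(v)=\big(A^{-1}\rho_1,\ A^{-1}(\rho_2-WA^{-1}\rho_1),\ R\rho_3\big).
$$

Therefore, whatever the starting triple,

$$
\|\tilde x-x^j(v)\|\lesssim\eta,\qquad\|\mathtt{RES}[\eta,v]-F(v)\|\le\eta. \tag{4.1}
$$

Apart from their initial guesses, the two inner routines of [BK] are

$$
\mathtt{RHS}[\eta]:=-\mathtt{RES}[\eta,0],\qquad \mathtt{APPLY}[\eta,v]:=\mathtt{RES}[\tfrac23\eta,v]-\mathtt{RES}[\tfrac13\eta,0].
$$

Since $g=-F(0)$ and $Qv=F(v)-F(0)$, they return $g$ and $Qv$ with error at most $\eta$.

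### 4.2 The Algorithm and Its Complexity

`NIICG` $[f,y_*,J]\to\tilde u^J$

(I) Compute $\tilde u^{j_0}:=u^{j_0}$, $x^{j_0}(u^{j_0})$ and $x^{j_0}(0)$ by a direct method.

(II) For $j=j_0+1,\dots,J$:

  (1) Put $q_0:=\tilde u^{j-1}$, padded with zeros.

  (2) Put $\tilde g:=\mathtt{RHS}[\varepsilon_j]$.

  (3) Call `CG` $[\varepsilon_j,q_0,Q,\tilde g]\to\tilde u^j$, replacing each product $Qv$ by $\mathtt{APPLY}[\eta,v]$.

The tolerance $\eta$ may vary from product to product, subject to

$$
\varepsilon_j\lesssim\eta\le\theta\varepsilon_j,\qquad\theta:=2^{-s-3}\,c_Q^2/C_Q. \tag{4.2}
$$

The safety factor $\theta$ does not depend on the data, on $\nu$, or on the number of steps.

On each level, one call of `RES` is made for $q_0$. We refer to it as the *leading call*. It starts from the triple computed by the leading call on the preceding level. The other calls are made for $0$ or for a direction $d_k$. They start from the triple computed in step (2) on the preceding level. On level $j_0+1$, these two starting triples are $x^{j_0}(u^{j_0})$ and $x^{j_0}(0)$.

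The *homogeneous variant* omits step (2) and takes $r_0:=\mathtt{RES}[\eta,q_0]$ from the leading call. It computes $m_k:=\mathtt{RES}[\eta,d_k]$ with $f$, $y_*$ and the starting triple all replaced by zero. For zero data $F(d_k)=Qd_k$, so the error is again at most $\eta$.

**Theorem 4.1** *Assume* (A1), (A2), (S), (S0) *and* (4.2). *Then* `NIICG`, *with the initial guesses just described, computes a control with*

$$
\|\tilde u^J-u\|\lesssim\varepsilon_J
$$

*in $\mathcal O(N_J)$ arithmetic operations, including all inner loops. For the homogeneous variant the same holds without* (S0).

**Proof:** *Accuracy.* While the outer loop on level $j$ runs, we have $\eta\le\theta\varepsilon_j<\theta\|r_k\|$. Thus Proposition 3.1 applies with $M=Q$ and $\delta:=\theta/c_Q\le\frac18$. Put $\Delta_j:=\|\tilde u^j-u^j\|$. By (S) and (4.1),

$$
\|q_0-u^j\|\le\Delta_{j-1}+\mathcal O(\varepsilon_j),\qquad\|r_0-Q(q_0-u^j)\|\lesssim\varepsilon_j. \tag{4.3}
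$$

Together with (3.2), this gives

$$
c_Q\Delta_j\le\|Q(q_0-u^j)+Q(\tilde u^j-q_0)\|\le4\delta\|r_0\|+\mathcal O(\varepsilon_j)\le4\delta C_Q\Delta_{j-1}+\mathcal O(\varepsilon_j).
$$

Since $4\delta C_Q/c_Q=2^{-s-1}$ and $\varepsilon_{j-1}=2^s\varepsilon_j$, we obtain

$$
\frac{\Delta_j}{\varepsilon_j}\le\frac12\,\frac{\Delta_{j-1}}{\varepsilon_{j-1}}+\mathcal O(1),\qquad\Delta_{j_0}=0.
$$

Hence $\Delta_j\lesssim\varepsilon_j$, and (S) gives the error bound.

*Outer steps.* Now (4.3) shows that $\|q_0-u^j\|\lesssim\varepsilon_j$ and $\|r_0\|\lesssim\varepsilon_j$. By (3.1), $K\lesssim1$ and $\|d_k\|\lesssim\varepsilon_j$. In particular, there are $\mathcal O(1)$ calls of `RES` per level.

*Inner steps.* By these bounds, (2.3), (4.1) and (S), the leading call produces a triple within $\mathcal O(\varepsilon_j)$ of $x(u)$. Likewise, by (S0), every other call produces a triple within $\mathcal O(\varepsilon_j)$ of $x(0)$. This holds on all levels, including the two triples from step (I), and $\varepsilon_{j-1}\sim\varepsilon_j$. So in every call the starting and final triples differ by $\mathcal O(\varepsilon_j)$. In the homogeneous variant the same conclusion needs no (S0), since the calls for $d_k$ start at zero and end at a triple of norm $\lesssim\|d_k\|+\eta\lesssim\varepsilon_j$.

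Each inner loop has a uniformly bounded matrix and a final residual of size $\mathcal O(\varepsilon_j)$. Its initial residual is therefore also $\mathcal O(\varepsilon_j)$, while its tolerance is $\sim\varepsilon_j$. By (A1) and (3.1), it stops after $\mathcal O(1)$ steps.

By (A2), level $j$ thus costs $\mathcal O(N_j)$ operations. Step (I) has a fixed cost, and $\sum_{j\le J}N_j\lesssim N_J$. □

The accuracy bound and the bound on the outer steps hold for any inner initial guesses. The following observation, which the proof does not use, explains why these guesses matter for the work bound.

**Remark 4.2** Suppose that `RHS` starts from zero, as printed in [BK]. Write $A^j,f^j$ for the sections of the untruncated $A,f$. Assume that $f$ is not a finite sum of eigenvectors of $A$, so that $f,Af,A^2f,\dots$ are linearly independent.

Fix $k$. Every residual produced in the first $k$ steps of `CG` $[\tau_1\varepsilon_j,0,A^j,f^j]$ lies in

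$$
-f^j+\operatorname{span}\{A^jf^j,\dots,(A^j)^kf^j\}.
$$

As $j\to\infty$, we have $(A^j)^if^j\to A^if$ for each $i$. The Gram matrices of $f^j,\dots,(A^j)^kf^j$ therefore converge to a positive definite matrix, and these residuals stay bounded away from zero. Since $\tau_1\varepsilon_j\to0$, more than $k$ steps are needed for all large $j$. Each step operates on vectors of length $N_j$, so the total work divided by $N_J$ tends to infinity.
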